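\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pave}{P_{\mathrm{ave}}}
\newcommand{\Pmax}{P_{\mathrm{max}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\idx}[1]{[\![#1]\!]}

\begin{document}

\title{Deterministic Identification Over Poisson Channels:
A Constant Gap per Symbol and Exact Low-Power Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
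\maketitle

\begin{abstract}
We study the largest size $L^*$ of a deterministic identification code of length $n$ for the discrete-time Poisson channel with a fixed dark current $\lambda>0$. For fixed power constraints and fixed error probabilities with $\eps_1+\eps_2<1$, it was recently shown that $\log L^*=(\frac12+o(1))\,n\log n$. We reduce the remainder to $O(n)$, using codes with polynomial-time encoding and decoding. We also determine $\log L^*$ up to $O(n)$ when the constraints and errors vary with $n$, provided that the power is at most polynomial, the errors decay at most exponentially, and their sum stays away from one. At low power we find the exact leading term. Let $S$ be the total input budget of a codeword, and let $d=Q^{-1}(\eps_1)+Q^{-1}(\eps_2)$. If $d^2\ll S\ll d\sqrt n$ and the peak constraint is fixed or absent, then
\[
\log L^*\sim\frac{4}{27}\cdot\frac{S^2}{\lambda d^2}\,\log\frac{n\lambda d^2}{S^2}\,.
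\]
The constant that replaces $4/27$ under a vanishing peak constraint is determined as well.
\end{abstract}

\section{Introduction}

A receiver that performs identification has one message in mind and must decide whether that message was sent. The sender does not know which message this is. Ahlswede and Dueck \cite{AD89} showed that a randomized encoder can serve a doubly exponential number of messages in this way. In deterministic identification (DI), each message has a single codeword. This restriction is natural in molecular communication, where a transmitter may have no controllable source of randomness. A standard model for such links is the discrete-time Poisson channel (DTPC), whose input is proportional to the number of released molecules \cite{Gohari16}.

Salariseddigh, Pereg, Boche, Deppe and Schober \cite{SPBDS21} proved that DI codes for the DTPC grow as $n^{nR}$ under average and peak power constraints. They placed the capacity in this scale between $\frac14$ and $\frac32$. Colomer, Deppe, Boche and Winter lowered the upper bound to $\frac12$ \cite{CDBW24}, and recently showed that $\frac12$ is achievable \cite{CDBW26b}.

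The capacity determines the logarithm of the optimal code size $L^*$ only up to $o(n\log n)$. This remainder absorbs all dependence on the power, the dark current and the error probabilities. In particular, the capacity does not tell us how many messages a given supply of molecules can support.

In this work, the dark current $\lambda>0$ is fixed, while the power constraints and the error probabilities $\eps_1,\eps_2$ may depend on $n$. We assume that the power is at most polynomial in $n$, that the errors decay at most exponentially, and that $\eps_1+\eps_2$ stays away from one. Let $P$ be the smaller of the two power constraints, let $S=nP$, and let $d=Q^{-1}(\eps_1)+Q^{-1}(\eps_2)$, where $Q$ is the Gaussian tail function. We prove that
\begin{align*}
\log L^*=\frac n2\log\left(1+\frac{nP^2}{(\lambda+P)d^2}\right)+O(n)\,.
\end{align*}
For fixed parameters this is $\frac12n\log n+O(n)$, and in that case we attain it with polynomial-time codes. Once $S$ falls below $d\sqrt n$, a different law takes over. For $d^2\ll S\ll d\sqrt n$ we determine the leading term of $\log L^*$, constant included. With a fixed peak constraint, or none, it equals
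\begin{align*}
\frac{4}{27}\cdot\frac{S^2}{\lambda d^2}\,\log\frac{n\lambda d^2}{S^2}\,.
\end{align*}
In this range, the number of identifiable bits is therefore quadratic in the number of molecules, up to the logarithmic factor.

The main difficulty is the low-power converse. The earlier converses compare codewords in pairs, and a minimum-distance argument cannot give a constant below $\frac12$ here (Remark~\ref{Rem.Pairs}). We use the fact that one decoding region must reject all the other codewords, and hence every mixture of them. We show that any code which is too large contains a codeword that cannot be distinguished from a suitable mixture.

Section~\ref{Sec.Def} gives the model and the definitions, and Section~\ref{Sec.Prev} reviews earlier results and the origins of our tools. The theorem is stated and proved in Section~\ref{Sec.Main}. Section~\ref{Sec.Sum} discusses what remains open.

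\section{Definitions}
\label{Sec.Def}

\subsection{Notation}
Logarithms are natural unless a base is shown. We write $\idx{n}=\{1,\dots,n\}$, $\mathbb N_0=\{0,1,\dots\}$ and $x_+=\max(x,0)$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. The probability that a standard normal variable exceeds $x$ is $Q(x)$.

\subsection{Poisson Channel}
Fix the dark current $\lambda>0$. On input $\fx\in[0,\infty)^n$, the DTPC produces independent outputs $Y_t\sim\mathrm{Pois}(\lambda+x_t)$, so that
\begin{align}
W^n(\fy|\fx)=\prod_{t=1}^n\frac{e^{-(\lambda+x_t)}(\lambda+x_t)^{y_t}}{y_t!}\,.
\end{align}
Given $\Pave\in(0,\infty)$ and $\Pmax\in(0,\infty]$, an input is admissible if
\begin{align}
\label{Eq.Constraints}
0\le x_t\le\Pmax\quad\text{for all }t\in\idx n\,,\qquad \frac1n\sum_{t=1}^nx_t\le\Pave\,.
\end{align}
We put $P=\min(\Pave,\Pmax)$ and $S=nP$. Every admissible input satisfies $\sum_tx_t\le S$.

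We will use Bernstein's inequality in the following form. If the $Y_t$ are independent Poisson variables whose means sum to at most $V$, and $|w_t|\le1$, then for $s>0$,
\begin{align}
\label{Eq.Bernstein}
\Pr\Big(\Big|\sum_tw_t(Y_t-\EE Y_t)\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2V+2s/3}\Big)\,.
\end{align}

\subsection{Coding for the Poisson Channel}
\begin{definition}
An $(L,n,\eps_1,\eps_2)$ DI code consists of admissible codewords $\fu_1,\dots,\fu_L$ and decoding regions $\D_1,\dots,\D_L\subset\mathbb N_0^n$ such that, for all $i\ne j$,
\begin{align}
1-W^n(\D_i|\fu_i)\le\eps_1\qquad\text{and}\qquad W^n(\D_j|\fu_i)\le\eps_2\,.
\end{align}
The left-hand sides are the type~I and type~II error probabilities. The largest $L$ for which such a code exists is denoted by $L^*$.
\end{definition}

In \cite{SPBDS21} the inputs must be strictly positive. All our results hold under that convention too. The converses apply directly. Our codes have errors strictly below $\eps_1$ and $\eps_2$, so each symbol $u_t$ may be replaced by $(1-\eta)u_t+\eta P$ with a small $\eta>0$. This preserves \eqref{Eq.Constraints} and changes every probability by at most $2\eta S$.

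The parameters $\Pave,\Pmax,\eps_1,\eps_2$ may depend on $n$. Throughout, we assume that there is a constant $c_0\in(0,1)$ such that, for all large $n$,
\begin{align}
\label{Eq.Standing}
\eps_1+\eps_2\le1-c_0\,,\qquad \min(\eps_1,\eps_2)\ge e^{-n/c_0}\,,\qquad P\le n^{1/c_0}\,.
\end{align}
Define
\begin{align}
d=Q^{-1}(\eps_1)+Q^{-1}(\eps_2)\,,\qquad \sigma=\frac{nP^2}{(\lambda+P)\,d^2}\,.
\end{align}
Since $d=Q^{-1}(\eps_2)-Q^{-1}(1-\eps_1)$ and $|Q'|\le1$, we have $d\ge c_0$. Together with the usual Gaussian tail estimates, this gives
\begin{align}
\label{Eq.d}
Q^{-1}(\eps_i)=\sqrt{2\log(1/\eps_i)}+O(1)\,,\qquad d^2=\Theta\Big(\log\frac1{\eps_1\eps_2}\Big)=O(n)\,,
\end{align}
with constants that depend only on $c_0$.

\section{Previous Contributions}
\label{Sec.Prev}

\subsection{Capacity and Reliability}
The converse $\frac12$ for the DTPC in \cite{CDBW24} needs only the average constraint, and it holds for all fixed errors with $\eps_1+\eps_2<1$. Achievability beyond $\frac14$ was first obtained for the Gaussian channel. The hierarchical galaxy codes of Boche, Deppe, Mahmoodi and Omidi \cite{BDMO25} reach $\frac38$, and the layered spherical codes of Colomer et al.\ \cite{CDBW26a} reach $\frac12$. Huffmann and Boche \cite{HB26} obtained $\frac12$ for Gaussian noise with memory by lattice methods, and listed efficient constructions as a further problem. Vorobyev, Deppe and Boche \cite{VDB24} had earlier reached rate $\frac14$ on fading channels with concatenated Reed--Solomon codes.

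The closest work to ours is \cite{CDBW26b}, which carries the layered construction over to the Bernoulli and Poisson channels. For fixed parameters it yields $\log L^*=(\frac12+o(1))\,n\log n$. It also analyzes the rate--reliability tradeoff of that construction to leading order for small error exponents; see \cite{CDBW26c} for the Gaussian tradeoff. We know of no earlier exact asymptotics for DI over the DTPC with vanishing power.

\subsection{Related Techniques}
Testing one linear statistic per layer of a hierarchical code is an idea we take from \cite{BDMO25,CDBW26a,CDBW26b}. Our layers are digits of integers. Leaving gaps between digits and then fixing a Euclidean norm follows Behrend \cite{Behrend46}. The low-power code is a family of sets with small intersections. Such families are used in \cite{AD89,VK93} as supports of randomized encoders, whereas here each set is the support of one codeword.

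The two regimes of our theorem parallel those of Sch\"utt's theorem \cite{Schutt84}, which gives the entropy numbers of the $\ell_1$ ball up to constant factors. In the low-power converse, we sample coordinates in proportion to their size, as in Maurey's method \cite{Pisier81}. The random labeling is modeled on probabilistic proofs of set-pair inequalities \cite{Bollobas65} and on the use of random subsets for sunflowers \cite{ALWZ21}. Bounding a test against a mixture through the overlap of two samples is classical \cite{IS03}. Lemma~\ref{Lem.Mixture} is a Poisson version that loses nothing in the constant; in a Gaussian setting, Kahane's convexity inequality \cite{Kahane85} provides a comparison of this kind.

\section{Main Result}
\label{Sec.Main}

For $\theta\in[0,\infty]$, let
\begin{align}
g(\theta)=
\begin{cases}
0 & 0\le\theta\le1\,,\\
\theta^{-1}\big(1-\theta^{-1/2}\big) & 1<\theta<9/4\,,\\
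4/27 & 9/4\le\theta\le\infty\,.
\end{cases}
\end{align}
For $\theta>1$, this is the supremum of $(1-a^{-1/2})/a$ over $1<a<\theta$.

\begin{theorem}
\label{Th.Main}
Consider the DTPC with a fixed dark current $\lambda>0$, and assume \eqref{Eq.Standing}.
\begin{enumerate}
\item[(a)] With an implied constant that depends only on $\lambda$ and $c_0$,
\begin{align}
\log L^*=\frac n2\log(1+\sigma)+O(n)\,.
\end{align}
\item[(b)] Suppose that $\sigma\to0$, $d^2/S\to0$, and $\theta_n:=S\Pmax/(\lambda d^2)\to\theta\in[0,\infty]$. Then
\begin{align}
\log L^*=\big(g(\theta)+o(1)\big)\,\frac{S^2}{\lambda d^2}\,\log\frac{n\lambda d^2}{S^2}\,.
\end{align}
\item[(c)] If $\Pave,\Pmax,\eps_1,\eps_2$ are fixed, there are codes with $\log L\ge\frac12n\log n-O(n)$ whose construction, encoding and decoding take a number of arithmetic operations polynomial in $n$.
\end{enumerate}
\end{theorem}

Since $d^2=O(n)$, the condition $\sigma\to0$ forces $P\to0$, and it is equivalent to $S\ll d\sqrt n$. If $\Pmax$ is fixed or infinite, then $\theta=\infty$ in part~(b). Substituting a power of $n$ for $\Pave$ gives the following.

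\begin{corollary}
Fix $\lambda>0$, $\Pmax\in(0,\infty]$, $p>0$, and $\eps_1,\eps_2>0$ with $\eps_1+\eps_2<1$. If $\Pave=p\,n^{-\beta}$, then
\begin{align}
\log L^*=
\begin{cases}
\big(\frac12-\beta\big)\,n\log n+O(n) & 0\le\beta\le\frac12\,,\\[1mm]
\Big(\dfrac{4(2\beta-1)\,p^2}{27\,\lambda d^2}+o(1)\Big)\,n^{2-2\beta}\log n & \frac12<\beta<1\,.
\end{cases}
\end{align}
\end{corollary}

The case $\beta=0$ is the setting of \cite{SPBDS21}. We prove the three achievability statements first, and then the two converses.

\subsection{Lower Bound (Achievability Proof for Part (a))}
\label{Sec.Dense}

\subsubsection*{Codebook construction}
Let $b$ be the largest integer with $4^b\le c_2\sigma$, where $c_2>0$ is a small constant chosen below. If $b<1$, then $\sigma=O(1)$ and one codeword suffices. We therefore assume $b\ge1$. By \eqref{Eq.Standing}, $b=O(\log n)$.

Write $b=b_1+\dots+b_J$, where $b_j=j$ for $j<J$ and $1\le b_J\le J$. Then $J=O(\sqrt{\log n})$. Put
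\begin{align}
q_{-1}=q_0=1\,,\qquad q_j=\prod_{i\le j}(2^{b_i}+1)\quad\text{for }j\in\idx J\,.
\end{align}
Note that $q_J\le\frac32\cdot2^b\prod_{i\ge1}(1+2^{-i})\le5\cdot2^b$.

For each $j\in\idx J$, take a binary code $\mathcal C_j$ of length $nb_j$ such that, for an absolute constant $c>0$,
\begin{align}
\label{Eq.Components}
d_{\min}(\mathcal C_j)\ge c\,2^{-j}nb_j\,,\qquad \sum_{j=1}^J\big(nb_j-\log_2|\mathcal C_j|\big)=O(n)\,.
\end{align}
The Gilbert--Varshamov bound provides such codes with $c=1$, because $\sum_j j\,h_2(2^{-j})<\infty$, where $h_2$ is the binary entropy function. By grouping bits, we regard a word of $\mathcal C_j$ as a digit vector $\mathbf a^{(j)}\in\{0,\dots,2^{b_j}-1\}^n$. Distinct words then differ in at least $c\,2^{-j}n$ digits.

To each tuple $(\mathbf a^{(1)},\dots,\mathbf a^{(J)})\in\mathcal C_1\times\dots\times\mathcal C_J$, associate
\begin{align}
\fx^{(j)}=\sum_{i\le j}q_{i-1}\mathbf a^{(i)}\quad(0\le j\le J)\,,\qquad \fx=\fx^{(J)}\,.
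\end{align}
By induction, the entries of $\fx^{(j)}$ lie in $[0,q_j-q_{j-1}]$. Call $(\|\fx^{(j)}\|^2)_{j\in\idx J}$ the \emph{signature} of the tuple. There are at most $(nq_J^2+1)^J=e^{o(n)}$ signatures. The messages are the tuples with the most frequent signature, so that
\begin{align}
\log L\ge nb\log2-O(n)\ge\frac n2\log(1+\sigma)-O(n)\,.
\end{align}

Consider two distinct messages with vectors $\fx$ and $\tilde\fx$, and let $j$ be the largest index at which their digit vectors differ. Then $\fx-\tilde\fx=\fx^{(j)}-\tilde\fx^{(j)}$. At a position $t$ where the $j$th digits differ,
\[
|x_t-\tilde x_t|\ge q_{j-1}-(q_{j-1}-q_{j-2})=q_{j-2}\,.
\]
Since $\|\fx^{(j)}\|=\|\tilde\fx^{(j)}\|$, it follows that
\[
\langle\fx^{(j)},\fx-\tilde\fx\rangle=\tfrac12\|\fx-\tilde\fx\|^2\ge c\,2^{-j-1}nq_{j-2}^2\,.
\]
We also have $q_j\le2^{2j+1}q_{j-2}$ and $q_{j-2}\ge2^{(j-1)(j-2)/2}$. Hence
\begin{align}
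\label{Eq.Separation}
\frac1{q_j}\langle\fx^{(j)},\fx-\tilde\fx\rangle\ge c\,n\,2^{(j-1)(j-2)/2-3j-2}\ge2c_1jn
\end{align}
for a constant $c_1\in(0,1]$ that depends only on $c$.

\subsubsection*{Encoding}
The codeword is $\fu=(P/q_J)\,\fx$. It lies in $[0,P]^n$ and is thus admissible.

\subsubsection*{Decoding}
Let $\tau=c_1nP/q_J$. The decoder for $\fu$ accepts $\fy$ if
\begin{align}
\label{Eq.Decoder}
\Big|\sum_{t=1}^n\frac{x^{(j)}_t}{q_j}\,(y_t-\lambda-u_t)\Big|<j\tau\qquad\text{for all }j\in\idx J\,.
\end{align}

\subsubsection*{Error Analysis}
We apply \eqref{Eq.Bernstein} with $V=n(\lambda+P)\ge\tau$. Whichever codeword is sent, the $j$th sum in \eqref{Eq.Decoder} deviates from its mean by $j\tau$ or more with probability at most $2e^{-jE}$, where
\begin{align}
E=\frac{\tau^2}{3V}=\frac{c_1^2\sigma d^2}{3q_J^2}\ge\frac{c_1^2d^2}{75c_2}\,.
\end{align}
By \eqref{Eq.d}, we can choose $c_2$ so that $E\ge\log(8/(\eps_1\eps_2))$.

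If $\fu$ is sent, all the sums have mean zero. The type~I error is then at most $\sum_{j\ge1}2e^{-jE}\le4e^{-E}\le\eps_1\eps_2/2$. If another codeword is sent, then by \eqref{Eq.Separation} there is a $j$ for which the $j$th sum has mean at most $-2j\tau$. The type~II error is therefore at most $2e^{-E}\le\eps_1\eps_2/4$. This proves the lower bound in part~(a). \qed

\subsection{Polynomial-Time Codes (Proof of Part (c))}
Two steps of the construction above are not efficient: the choice of the codes $\mathcal C_j$ and the selection of a signature. We replace both.

For $\mathcal C_j$ we use concatenation \cite{Forney66}. Let $N=nb_j$, $\eta=2^{-j/3}$, $\ell=\lceil\log_2N\rceil$ and $\ell'=\ell+\lfloor\eta\ell\rfloor$. A greedy search through the $2^{\ell'}\le4N^2$ binary words of length $\ell'$ finds an inner code with $2^\ell$ words and distance at least $\eta^2\ell/64$. Indeed, if $\eta\ell<1$, then distance one is enough. Otherwise $(\ell'-\ell)/\ell'\ge\eta/4\ge h_2(\eta^2/64)$, because $h_2(x)\le2\sqrt x$, and the Gilbert--Varshamov bound applies.

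The outer code is a Reed--Solomon code over $\mathbb F_{2^\ell}$ of length $N'=\lfloor N/\ell'\rfloor$ with $\lfloor\eta N'\rfloor$ parity symbols. After padding with zeros to length $N$, the concatenated code has distance $\Omega(\eta^3N)$ and at most $2\eta N+\ell$ redundant bits. As $\sum_jj2^{-j/3}<\infty$, these codes satisfy \eqref{Eq.Components}.

Next, we keep all tuples and send the signature in a header. Reserve $\lceil\log^4n\rceil$ channel uses for the header, and apply the construction to the remaining ones. This lowers $\log L$ by $o(n)$. The signature has $O(\log^{3/2}n)$ bits. Each bit is sent by repeating the symbol $0$ or $P$ exactly $\lceil\log^2n\rceil$ times. By \eqref{Eq.Bernstein}, threshold decisions recover the whole header with probability $1-o(1)$.

The decoder accepts if the recovered signature is that of its own message and \eqref{Eq.Decoder} holds. A message with a different signature is accepted with probability $o(1)$. For equal signatures, the previous analysis applies. Both errors are thus at most $\eps_1\eps_2/2+o(1)$. The decoder only has to encode its own message, read the header and evaluate $J$ sums; it never decodes the codes $\mathcal C_j$. Since $\sigma=\Theta(n)$, part~(c) follows. \qed

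\subsection{Lower Bound (Achievability Proof for Part (b))}
\label{Sec.Sparse}
Put $K=S^2/(\lambda d^2)$. The hypotheses of part~(b) give
\begin{align}
\label{Eq.K}
K/d^2\to\infty\qquad\text{and}\qquad K/n\to0\,,
\end{align}
and the claim is that $\log L^*=(g(\theta)+o(1))K\log(n/K)$. For the lower bound, we may assume $\theta>1$. Fix $a\in(1,\theta)$ and $\rho\in(0,1-a^{-1/2})$, and define $\eta>0$ by $(1-\rho)\sqrt a=1+3\eta$.

\subsubsection*{Codebook construction}
Let $k=\lceil K/a\rceil$. A uniformly random $k$-subset of $\idx n$ meets a given $k$-subset in at least $\rho k$ points with probability at most $2^k(k/n)^{\rho k}$. Greedy selection therefore yields $k$-subsets $A_1,\dots,A_L$ whose pairwise intersections are smaller than $\rho k$, with
\begin{align}
\label{Eq.SparseSize}
\log L\ge\rho k\log\frac nk-k\log2=\Big(\frac\rho a+o(1)\Big)K\log\frac nK\,.
\end{align}

\subsubsection*{Encoding}
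The codeword $\fu_i$ equals $S/k$ on $A_i$ and zero elsewhere. Its entries sum to $S$. For large $n$ we have $a\le\theta_n$, and so $S/k\le a\lambda d^2/S\le\Pmax$.

\subsubsection*{Decoding}
Let $\mu=\lambda k$, $x_1=Q^{-1}(\eps_1)+\eta d$ and $x_2=Q^{-1}(\eps_2)+\eta d$. The decoder for message $j$ accepts if
\begin{align}
\sum_{t\in A_j}y_t\ge\mu+S-x_1\sqrt\mu\,.
\end{align}

\subsubsection*{Error Analysis}
We have $S=(1+o(1))\,d\sqrt{a\mu}$ and $d=o(\sqrt\mu)$. Hence $S=o(\mu)$, and for large $n$,
\[
(1-\rho)S\ge(1+2\eta)\,d\sqrt\mu=(x_1+x_2)\sqrt\mu\,.
\]
The decoder's sum is Poisson. Its mean is $\mu+S$ if $j$ was sent, and at most $\mu+\rho S$ otherwise. The two errors are therefore at most
\begin{align*}
p_1&=\Pr\big(\mathrm{Pois}(\mu+S)<\mu+S-x_1\sqrt\mu\big)\,,\\
p_2&=\Pr\big(\mathrm{Pois}(\mu+\rho S)\ge\mu+\rho S+x_2\sqrt\mu\big)\,.
\end{align*}
To show that $p_i<\eps_i$ for large $n$, it suffices to treat subsequences on which $d$ is bounded or tends to infinity.

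If $d$ is bounded, then $\eps_i$ stays in a compact subset of $(0,1)$, and $\eps_i-Q(x_i)$ is bounded below by a positive constant. The central limit theorem gives $p_i=Q(x_i)+o(1)<\eps_i$. If $d\to\infty$, then \eqref{Eq.d} gives $0<x_i=O(d)$ and $x_i^2/2\ge\log(1/\eps_i)+\eta^2d^2/8$ for large $n$. By \eqref{Eq.Bernstein}, $p_i\le2\exp(-x_i^2/2+o(d^2))<\eps_i$.

Letting $\rho\uparrow1-a^{-1/2}$ in \eqref{Eq.SparseSize} and optimizing over $a$ gives the constant $g(\theta)$. \qed

\subsection{Upper Bound (Converse Proof for Part (a))}
This is a packing argument in square-root coordinates, in the spirit of \cite{CDBW24}, with the dependence on the parameters made explicit.

Let $\fu$ and $\fv$ be the codewords of distinct messages, and let $\D$ be the decoding region of $\fu$. Put $p=W^n(\D|\fu)\ge1-\eps_1$ and $q=W^n(\D|\fv)\le\eps_2$. Data processing for the symmetrized Kullback--Leibler divergence gives
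\begin{align}
\sum_{t=1}^n(u_t-v_t)\log\frac{\lambda+u_t}{\lambda+v_t}
&\ge(p-q)\log\frac{p(1-q)}{q(1-p)}\nonumber\\
&\ge c_0\log\Big(1+\frac{c_0}{\eps_1\eps_2}\Big)\ge c_0^2\log\frac1{\eps_1\eps_2}\,.
\label{Eq.Jeffreys}
\end{align}
Let $h=c_3d/\sqrt n$. By \eqref{Eq.d}, we can choose $c_3=c_3(\lambda,c_0)>0$ so that $h\le\sqrt\lambda$ and $6nh^2$ is smaller than the last expression in \eqref{Eq.Jeffreys}. Assign to each codeword the vector of nonnegative integers
\[
k_t(\fu)=\big\lfloor(\sqrt{\lambda+u_t}-\sqrt\lambda)/h\big\rfloor\,,\qquad t\in\idx n\,.
\]
If $\sqrt\lambda\le r\le s\le r+h$, then $s\le2r$ and
\[
(s^2-r^2)\log\frac{s^2}{r^2}\le\frac{2(s+r)(s-r)^2}{r}\le6h^2\,.
\]
Two codewords with the same vector would thus violate \eqref{Eq.Jeffreys}. By concavity of the square root,
\[
\sum_tk_t(\fu)\le\frac nh\big(\sqrt{\lambda+P}-\sqrt\lambda\big)\le\frac{nP}{h\sqrt{\lambda+P}}=\frac{n\sqrt\sigma}{c_3}\,.
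\]
The number of vectors in $\mathbb N_0^n$ with sum at most $m$ is $\binom{n+\lfloor m\rfloor}{n}\le e^n(1+m/n)^n$. Hence
\[
\log L\le n\log(1+\sqrt\sigma/c_3)+n=\frac n2\log(1+\sigma)+O(n)\,,
\]
which completes the proof of part~(a). \qed

\subsection{Upper Bound (Converse Proof for Part (b))}

\begin{remark}
\label{Rem.Pairs}
Let $\theta=\infty$, and take $k=\lfloor K\rfloor$ and $\rho=\frac12$ in the codebook of Section~\ref{Sec.Sparse}. Any two codewords then satisfy $\|\fu-\fv\|/\sqrt\lambda\ge d$, which is the separation needed for a binary test with errors $\eps_1,\eps_2$ in Gaussian noise of variance $\lambda$. Yet the logarithm of the size is at least $(\frac12+o(1))K\log(n/K)$. Minimum distance alone therefore cannot give the constant $\frac4{27}$.
\end{remark}

We start with a lemma on testing one input against a mixture. Given an input $\fu$, put $\nu_t=\lambda+u_t$ and
\[
\langle\fz,\fz'\rangle_\nu=\sum_{t=1}^n\frac{z_tz'_t}{\nu_t}\,,\qquad\|\fz\|_\nu^2=\langle\fz,\fz\rangle_\nu\,.
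\]
The lemma says that a test is limited by the typical inner product of two alternatives, even if each alternative alone is much farther from $\fu$.

\begin{lemma}
\label{Lem.Mixture}
Assume \eqref{Eq.Standing}, and fix $B>0$ and $\kappa\in(0,1)$. For each $n$ in an infinite set, let $\fu\in[0,\infty)^n$, and let $\pi$ be a finitely supported distribution on vectors $\fz$ with $\fu+\fz\in[0,\infty)^n$. Suppose that, for some $\eta_n\to0$ and $M_n\to\infty$:
\begin{enumerate}
\item[(i)] every $\fz$ in the support of $\pi$ has $\|\fz\|_\infty\le\eta_n$ and $\|\fz\|_\nu^2\le Bd^2$;
\item[(ii)] independent samples $\fz,\fz'$ from $\pi$ satisfy $\Pr(\langle\fz,\fz'\rangle_\nu>\kappa d^2)\le e^{-M_nd^2}$.
\end{enumerate}
Then, for large $n$, no set $\D\subset\mathbb N_0^n$ satisfies both
\begin{align}
\label{Eq.Test}
W^n(\D|\fu)\ge1-\eps_1\qquad\text{and}\qquad\sum_\fz\pi(\fz)\,W^n(\D|\fu+\fz)\le\eps_2\,.
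\end{align}
\end{lemma}

\begin{proof}
Suppose that such a set exists for infinitely many $n$. Fix $\kappa_1\in(\kappa,1)$ and put $\Delta=\sqrt{\kappa_1}\,d$.

\emph{Step 1: Continuous time.}
Under $\PP_0$, let $N_1,\dots,N_n$ be independent Poisson processes with rates $\nu_1,\dots,\nu_n$. Then $\fY=(N_t(1))_t$ has law $W^n(\cdot|\fu)$. We use the following standard fact \cite[Ch.~VI, Sec.~2]{Bremaud81}. If $\mathbf f$ is a predictable process with $|f_t|\le\nu_t/2$, then
\begin{align}
\label{Eq.Exponential}
\mathcal E_s[\mathbf f]=\exp\Big(\sum_t\int_0^s\log\Big(1+\frac{f_t(r)}{\nu_t}\Big)\,\mathrm dN_t(r)-\sum_t\int_0^sf_t(r)\,\mathrm dr\Big)
\end{align}
is a $\PP_0$-martingale with mean one.

For a constant vector $\fz$, write $\Lambda_\fz(s)=\mathcal E_s[\fz]$, and let $\Lambda(s)=\sum_\fz\pi(\fz)\Lambda_\fz(s)$. Let $\PP_\pi$ be the measure with density $\Lambda(1)$. Under $\PP_\pi$, the vector $\fY$ has the mixture law in \eqref{Eq.Test}. Define the posterior mean
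\[
\mathbf m(s)=\sum_\fz\pi(\fz)\,\frac{\Lambda_\fz(s-)}{\Lambda(s-)}\,\fz\,.
\]
It is predictable, and $\|\mathbf m(s)\|_\infty\le\eta_n$. Between jumps, $\log\Lambda$ has derivative $-\sum_tm_t$. A jump of $N_t$ multiplies $\Lambda$ by $1+m_t/\nu_t$. Hence $\Lambda(s)=\mathcal E_s[\mathbf m]$.

\emph{Step 2: The posterior mean is short.}
Let $\mathcal B$ be the set of pairs with $\langle\fz,\fz'\rangle_\nu>\kappa d^2$, and put
\[
\phi(s)=\sum_{(\fz,\fz')\in\mathcal B}\pi(\fz)\pi(\fz')\,\frac{\Lambda_\fz(s)\Lambda_{\fz'}(s)}{\Lambda(s)^2}\,.
\]
Expanding the square and using (i) gives $\|\mathbf m(s)\|_\nu^2\le\kappa d^2+Bd^2\phi(s-)$. For $\fz,\fz',\fz''$ in the support of $\pi$ and $s\le1$, the Poisson generating function gives
\[
\EE_0\,\frac{\Lambda_\fz(s)\Lambda_{\fz'}(s)}{\Lambda_{\fz''}(s)}
=\exp\Big(s\sum_t\frac{(z_t-z''_t)(z'_t-z''_t)}{\nu_t+z''_t}\Big)\le e^{8Bd^2}\,,
\]
where we used $\nu_t+z''_t\ge\nu_t/2$ and the Cauchy--Schwarz inequality. By convexity, $1/\Lambda\le\sum_{\fz''}\pi(\fz'')/\Lambda_{\fz''}$. Together with (ii), this shows that
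\[
\EE_\pi\,\phi(s)=\EE_0[\Lambda(s)\phi(s)]\le e^{-(M_n-8B)d^2}\,.
\]
Let $I(s)=\int_0^s\|\mathbf m(r)\|_\nu^2\,\mathrm dr$. By Markov's inequality and \eqref{Eq.d},
\begin{align}
\label{Eq.Rare}
\PP_\pi\big(I(1)\ge\Delta^2\big)\le\frac{B}{\kappa_1-\kappa}\,e^{-(M_n-8B)d^2}=o(\eps_2)\,.
\end{align}

\emph{Step 3: Making the integral exactly $\Delta^2$.}
Let $s^*$ be the first time in $[0,1]$ at which $I$ reaches $\Delta^2$, with $s^*=1$ if there is none. Add an independent Poisson process $N_0$ of rate $\nu_0=n^2d^2$, and run all processes until time $2$. Define a predictable process $\mathbf f$ by
\begin{align*}
f_t(s)&=m_t(s)\,\mathbf 1\{s\le s^*\}\quad\text{for }t\in\idx n\,,\\
f_0(s)&=\sqrt{\nu_0\big(\Delta^2-I(s^*)\big)}\;\mathbf 1\{s>1\}\,.
\end{align*}
Then $f_t/\nu_t\to0$ uniformly, and
\begin{align}
\label{Eq.Exact}
\sum_{t=0}^n\int_0^2\frac{f_t(s)^2}{\nu_t}\,\mathrm ds=\Delta^2\,.
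\end{align}
Let $Z=\mathcal E_2[\mathbf f]$, and let $\PP_1$ have density $Z$. On events determined by time $1$, this measure has density $\Lambda(s^*)$. The densities $\Lambda(s^*)$ and $\Lambda(1)$ both have mean one, and they agree on $\{I(1)<\Delta^2\}$. So \eqref{Eq.Test} and \eqref{Eq.Rare} give
\begin{align}
\label{Eq.NewTest}
\PP_0(\fY\notin\D)\le\eps_1\,,\qquad\PP_1(\fY\in\D)\le(1+o(1))\,\eps_2\,.
\end{align}

Fix $\alpha\in\mathbb R$, and define $\tilde{\mathbf f}$ by $1+\tilde f_t/\nu_t=(1+f_t/\nu_t)^\alpha$. By \eqref{Eq.Exponential},
\[
Z^\alpha=\mathcal E_2[\tilde{\mathbf f}]\,\exp\Big(\sum_{t=0}^n\int_0^2(\tilde f_t-\alpha f_t)\,\mathrm ds\Big)\,.
\]
Taylor's formula gives $\tilde f_t-\alpha f_t=(\alpha(\alpha-1)/2+o(1))f_t^2/\nu_t$, uniformly in $t$, $s$ and the sample point. As $\mathcal E_2[\tilde{\mathbf f}]$ has mean one, \eqref{Eq.Exact} yields
\begin{align}
\label{Eq.MGF}
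\log\EE_0Z^\alpha=\Big(\frac{\alpha(\alpha-1)}2+o(1)\Big)\Delta^2\qquad\text{for every fixed }\alpha\in\mathbb R\,.
\end{align}
After passing to a subsequence, either $d$ is bounded or $d\to\infty$.

\emph{Step 4: Bounded $d$.}
We may assume that $\eps_1$ and $\eps_2$ converge in $(0,1)$. In this step, $\eps_1,\eps_2,d,\Delta$ denote the limits. By \eqref{Eq.MGF}, $\log Z$ converges in law under $\PP_0$ to the normal distribution with mean $-\Delta^2/2$ and variance $\Delta^2$. Put $x=Q^{-1}(\eps_1)$ and $C=\exp(x\Delta-\Delta^2/2)$. Then
\[
C\,\PP_0(\fY\notin\D)+\PP_1(\fY\in\D)\ge\EE_0\min(C,Z)\longrightarrow C\,Q(x)+Q(\Delta-x)\,.
\]
With \eqref{Eq.NewTest}, we get $\eps_2\ge Q(\Delta-x)$. This means $d\le\Delta$, a contradiction.

\emph{Step 5: Unbounded $d$.}
By \eqref{Eq.d}, we may assume that for some $\alpha\in[0,1]$,
\[
\log\frac1{\eps_1}=\Big(\frac{\alpha^2}2+o(1)\Big)d^2\,,\qquad\log\frac1{\eps_2}=\Big(\frac{(1-\alpha)^2}2+o(1)\Big)d^2\,.
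\]
Let $\PP_\alpha$ have density $Z^\alpha/\EE_0Z^\alpha$. By \eqref{Eq.MGF}, for each fixed real $h$,
\[
\log\EE_\alpha Z^h=\big(h(\alpha-\tfrac12)+\tfrac12h^2+o(1)\big)\Delta^2\,.
\]
Chernoff's bound then shows that $\Delta^{-2}\log Z\to\alpha-\frac12$ in $\PP_\alpha$-probability. Thus, outside an event of $\PP_\alpha$-probability $o(1)$,
\[
\log\frac{\mathrm d\PP_\alpha}{\mathrm d\PP_0}=\frac{\alpha^2\Delta^2}2+o(d^2)\,,\qquad
\log\frac{\mathrm d\PP_\alpha}{\mathrm d\PP_1}=\frac{(1-\alpha)^2\Delta^2}2+o(d^2)\,.
\]
If $\alpha>0$, then \eqref{Eq.NewTest} and $\kappa_1<1$ imply $\PP_\alpha(\fY\notin\D)\to0$. If $\alpha=0$, this probability is at most $\eps_1$. Likewise, $\PP_\alpha(\fY\in\D)$ tends to zero if $\alpha<1$, and it is at most $\eps_2+o(1)$ if $\alpha=1$. Adding the two probabilities gives $1\le\eps_1+\eps_2+o(1)$, which contradicts \eqref{Eq.Standing}.
\end{proof}

We now show that every code that is too large contains the configuration excluded by Lemma~\ref{Lem.Mixture}.

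Fix $\gamma>g(\theta)$. If $0\le a\le\theta$ and $a(1-\gamma a)_+^2\ge1$, then $a>1$ and $\gamma\le(1-a^{-1/2})/a\le g(\theta)$, which is impossible. The function $a(1-\gamma a)_+^2$ is continuous and vanishes for $a\ge1/\gamma$. Hence there is $\kappa_0\in(0,1)$ such that, for large $n$,
\begin{align}
\label{Eq.Kappa}
a(1-\gamma a)_+^2\le\kappa_0\qquad\text{for all }0\le a\le\theta_n\,.
\end{align}
Fix any $\delta\in(0,1)$ small enough that
\begin{align}
\label{Eq.Delta}
\kappa:=\kappa_0+4\delta+\delta/\gamma+4\sqrt{\delta/\gamma}<1\,,
\end{align}
and put $r=(\gamma+\delta)K$. We claim that, for large $n$, every $(L,n,\eps_1,\eps_2)$ code satisfies
\begin{align}
\label{Eq.Claim}
L\le4(\gamma K+1)\Big(\frac{en}r\Big)^r\Big(\frac2\delta\Big)^{K/\delta}\,.
\end{align}
Suppose that \eqref{Eq.Claim} fails for infinitely many $n$. Distinct messages have distinct codewords, since $\eps_1+\eps_2<1$.

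\subsubsection*{Quantization}
Let $\xi=S/K=\lambda d^2/S$. Then $\xi\to0$ and $\xi^2/\lambda=d^2/K$. For a codeword $\fu$, define
\[
\ell_t(\fu)=\Big\lfloor\frac{u_t}{\delta\xi}\Big\rfloor\,,\qquad a_t(\fu)=\delta\,\ell_t(\fu)\,,\qquad A(\fu)=\{t:\ell_t(\fu)\ge1\}\,.
\]
The power constraints give
\[
a_t(\fu)\le\theta_n\,,\qquad\sum_ta_t(\fu)\le K\,,\qquad|A(\fu)|\le\sum_t\ell_t(\fu)\le K/\delta\,.
\]
The set of heavy coordinates $H(\fu)=\{t:a_t(\fu)\ge1/\gamma\}$ has at most $\gamma K$ elements. We can therefore choose a subcode $\U$ on which $|H(\fu)|$ is constant and
\begin{align}
\label{Eq.Subcode}
|\U|>4\,(en/r)^r\,(2/\delta)^{K/\delta}\,.
\end{align}

\subsubsection*{Choice of a codeword}
Draw independent labels $\omega_1,\dots,\omega_n$, with $\Pr(\omega_t=0)=1-\delta$ and $\Pr(\omega_t=l)=\delta2^{-l}$ for $l\ge1$. Say that $\fu$ \emph{fits} $\omega$ if $\omega_t=\ell_t(\fu)$ for all $t\in A(\fu)$. Each codeword fits with probability at least $(\delta/2)^{K/\delta}$.

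Say that a set $T\subset\idx n$ \emph{isolates} $\fu$ if $\fu$ is the unique member of $\U$ that fits $\omega$ and satisfies $T\subset A(\fu)$. For a given $\omega$, each $T$ isolates at most one codeword, and there are at most $(en/r)^r$ sets with $|T|\le r$. Hence
\[
\sum_{\fu\in\U}\Pr\big(\text{some $T$ with $|T|\le r$ isolates }\fu\big)\le(en/r)^r\,.
\]
By \eqref{Eq.Subcode}, there is a codeword $\fu\in\U$ such that
\begin{align}
\label{Eq.NotIsolated}
\Pr\big(\text{some $T$ with $|T|\le r$ isolates }\fu\;\big|\;\fu\text{ fits }\omega\big)\le\tfrac14\,.
\end{align}
Fix this $\fu$, and from now on condition on the event that it fits $\omega$. The labels outside $A(\fu)$ remain independent, with their original law.

\subsubsection*{Choice of a mixture}
Independently of $\omega$, form $T\subset A(\fu)$ by including each $t$ independently with probability $\min(1,\gamma a_t(\fu))$. Then $H(\fu)\subset T$. The mean and the variance of $|T|$ are at most $\gamma K$, so $\Pr(|T|>r)\to0$.

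Let $G$ be the event that some $\fv\in\U\setminus\{\fu\}$ fits $\omega$ and has $T\subset A(\fv)$. By \eqref{Eq.NotIsolated}, $\Pr(G)\ge\frac12$ for large $n$. On $G$, let $\fv$ be the first such codeword in a fixed ordering. Let $\pi$ be the conditional law of $\fz=\fv-\fu$ given $G$.

Write $\fz=\xi(\boldsymbol\zeta+\mathbf e)$, where $\zeta_t=a_t(\fv)-a_t(\fu)$ and $\mathbf e$ is the rounding error. Both codewords fit $\omega$, so their quantized values agree on $A(\fu)\cap A(\fv)$, which contains $T$. In particular, $H(\fu)\subset H(\fv)$. These two sets have the same size, so they coincide. It follows that
\begin{align}
-a_t(\fu)\,\mathbf 1\{t\notin T\}&\le\zeta_t\le0 &&\text{for }t\in A(\fu)\,,\label{Eq.Inside}\\
0&\le\zeta_t=a_t(\fv)\le\gamma^{-1}\mathbf 1\{\omega_t\ne0\} &&\text{for }t\notin A(\fu)\,.\label{Eq.Outside}
\end{align}
Thus $\|\boldsymbol\zeta\|_\infty\le1/\gamma$, while $\|\mathbf e\|_\infty\le\delta$. Both vectors have $\ell_1$-norm at most $2K$, and so
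\begin{align}
\label{Eq.Norms}
\|\boldsymbol\zeta\|^2\le2K/\gamma\,,\qquad\|\mathbf e\|^2\le2\delta K\,.
\end{align}
Since $\nu_t\ge\lambda$, condition (i) of Lemma~\ref{Lem.Mixture} holds with $\eta_n=\xi(\delta+1/\gamma)$ and $B=4(\delta+1/\gamma)$.

\subsubsection*{Overlap of two samples}
Let primes denote an independent copy of $(\omega,T)$ and of the objects derived from it. On $G\cap G'$, we have $\zeta_t\zeta'_t\ge0$ for every $t$, by \eqref{Eq.Inside} and \eqref{Eq.Outside}. We may therefore replace $\nu_t$ by $\lambda$ in the terms $\zeta_t\zeta_t'/\nu_t$. Bounding the terms that contain $\mathbf e$ or $\mathbf e'$ by the Cauchy--Schwarz inequality and \eqref{Eq.Norms}, we obtain
\begin{align}
\label{Eq.Overlap}
\frac{\langle\fz,\fz'\rangle_\nu}{d^2}\le\frac{X_1+X_2}K+4\sqrt{\delta/\gamma}+2\delta\,,
\end{align}
where
\[
X_1=\sum_{t\in A(\fu)}a_t(\fu)^2\,\mathbf 1\{t\notin T\cup T'\}\,,\qquad
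X_2=\frac1\gamma\sum_{t\in A(\fv)\setminus A(\fu)}a_t(\fv)\,\mathbf 1\{\omega'_t\ne0\}\,.
\]
Set $X_2=0$ outside $G$. We first estimate $X_1$ and $X_2$ without conditioning on $G\cap G'$.

The variable $X_1$ is a sum of at most $K/\delta$ independent terms in $[0,\gamma^{-2}]$. By \eqref{Eq.Kappa}, its mean is
\[
\sum_ta_t(\fu)^2\big(1-\gamma a_t(\fu)\big)_+^2\le\kappa_0\sum_ta_t(\fu)\le\kappa_0K\,.
\]
Given $(\omega,T)$, the variable $X_2$ is also a sum of at most $K/\delta$ independent terms in $[0,\gamma^{-2}]$, and its mean is at most $\delta K/\gamma$. By Hoeffding's inequality, each sum exceeds the stated bound on its mean by more than $\delta K$ with probability at most $\exp(-2\delta^3\gamma^4K)$.

Conditioning on $G\cap G'$ multiplies probabilities by at most four. So \eqref{Eq.Delta} and \eqref{Eq.Overlap} show that independent samples from $\pi$ satisfy
\[
\Pr\big(\langle\fz,\fz'\rangle_\nu>\kappa d^2\big)\le8\exp(-2\delta^3\gamma^4K)\,.
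\]
Because $K/d^2\to\infty$, condition (ii) holds.

The decoding region of $\fu$ satisfies \eqref{Eq.Test}, since every $\fu+\fz$ in the mixture is another codeword. This contradicts Lemma~\ref{Lem.Mixture} and proves \eqref{Eq.Claim}. By \eqref{Eq.K}, we conclude that
\[
\log L^*\le\big(\gamma+\delta+o(1)\big)K\log\frac nK\,.
\]
Letting $\delta\downarrow0$ and then $\gamma\downarrow g(\theta)$ finishes the proof of Theorem~\ref{Th.Main}. \qed

\section{Summary and Discussion}
\label{Sec.Sum}

For a fixed positive dark current and under \eqref{Eq.Standing}, the single quantity $\sigma=nP^2/((\lambda+P)d^2)$ determines the optimal DI code size to within a constant number of bits per channel use. For fixed constraints and errors, this refines the capacity $\frac12$ of \cite{CDBW24,CDBW26b} to $\log L^*=\frac12n\log n+O(n)$, and polynomial-time codes attain this precision.

For fixed errors, the scale $n\log n$ ends when the total budget $S$ is of order $\sqrt n$. When $1\ll S\ll\sqrt n$ and the peak constraint is fixed and finite, the number of identifiable bits is of order $S^2\log(n/S^2)$. Reliable transmission with the same resources carries only $O(S)$ bits, because the divergence of $\mathrm{Pois}(\lambda+x)$ from $\mathrm{Pois}(\lambda)$ is at most $x\Pmax/\lambda$. In this range the leading term is inversely proportional to the dark current. It also depends on the errors through $d^{-2}$, so the strong converse that holds at fixed power fails here. On--off codewords with a single counting test are optimal to leading order: the best choice uses about $4S^2/(9\lambda d^2)$ time slots per codeword, and any two codewords share at most a third of their slots.

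Several cases remain open. We have not determined the coefficient of the linear term in part~(a). That term is also the leading one when $\sigma$ stays between two positive constants. Part~(b) requires $\log(1/(\eps_1\eps_2))=o(S)$. If the errors are exponentially small in $S$, the pulses in our code no longer vanish, and the quadratic expansion behind \eqref{Eq.MGF} does not apply. Finally, both converse proofs use $\lambda>0$, so the channel without dark current needs a separate treatment.

\begin{thebibliography}{99}

\bibitem{AD89}
R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{Gohari16}
A.~Gohari, M.~Mirmohseni, and M.~Nasiri-Kenari, ``Information theory of molecular communication: Directions and challenges,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~2, pp.~120--142, 2016.

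\bibitem{SPBDS21}
M.~J. Salariseddigh, U.~Pereg, H.~Boche, C.~Deppe, and R.~Schober, ``Deterministic identification over Poisson channels,'' arXiv:2107.06061, 2021.

\bibitem{CDBW24}
P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates,'' arXiv:2402.09117, 2024.

\bibitem{CDBW26b}
P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.

\bibitem{BDMO25}
H.~Boche, C.~Deppe, S.~Mahmoodi, and G.~Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' arXiv:2501.12548, 2025.

\bibitem{CDBW26a}
P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.

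\bibitem{HB26}
J.~E.~W. Huffmann and H.~Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.

\bibitem{VDB24}
I.~Vorobyev, C.~Deppe, and H.~Boche, ``Deterministic identification codes for fading channels,'' arXiv:2404.02723, 2024.

\bibitem{CDBW26c}
P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182, 2026.

\bibitem{Behrend46}
F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.

\bibitem{VK93}
S.~Verd\'u and V.~K. Wei, ``Explicit construction of optimal constant-weight codes for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~1, pp.~30--36, 1993.

\bibitem{Schutt84}
C.~Sch\"utt, ``Entropy numbers of diagonal operators between symmetric Banach spaces,'' \emph{J. Approx. Theory}, vol.~40, pp.~121--128, 1984.

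\bibitem{Pisier81}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Bollobas65}
B.~Bollob\'as, ``On generalized graphs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~16, pp.~447--452, 1965.

\bibitem{ALWZ21}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, no.~3, pp.~795--815, 2021.

\bibitem{IS03}
Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Kahane85}
J.-P. Kahane, ``Sur le chaos multiplicatif,'' \emph{Ann. Sci. Math. Qu\'ebec}, vol.~9, no.~2, pp.~105--150, 1985.

\bibitem{Forney66}
G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{Bremaud81}
P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

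\end{thebibliography}
\end{document}
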